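# Convergence of Online Substitution: A Short Proof and Its Exact Range of Validity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the main theorem of Yang, Fujimaki, Kusumura and Liu, the $O(1/K)$ convergence bound for the asynchronous online substitution algorithm (Asy-OS). The proof has two steps: a standard descent inequality, and one comparison between the total staleness error and the total squared step length. Workers that run at the same time hold disjoint features, so the comparison follows from Pythagoras' theorem. In the random model of the original analysis, it follows from the triangle inequality. No Lyapunov function or auxiliary parameter is needed, and the constant improves.

The algorithm has a damping parameter $m\ge1$. We prove the published theorem in full for $m=1$, and show that it is false as printed for every $m>1$. For $m>1$ we prove it under the descent inequality that the original proof uses, and we give corrected bounds that do not need that inequality.

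### Keywords

Feature Selection; Hard Thresholding; Asynchronous Optimization

## 1. INTRODUCTION

When features arrive one at a time and only $s$ of them can be stored, a learner must repeatedly decide which one to discard. The online substitution (OS) algorithm of Yang et al. [12] makes this decision for the problem

$$\min_{\mathbf w\in\mathbb R^p}\ f(\mathbf w):=L(X\mathbf w,\mathbf y)\qquad\text{s.t.}\quad\|\mathbf w\|_0\le s, \tag{1}$$

where $s<p$. Its parallel version, Asy-OS, uses $q$ workers whose information may be up to $\tau$ updates old. The main theorem [12, Theorem 2] states that, with step length $\eta$,

$$\frac1{K\eta^2}\sum_{k=1}^K\mathbb E\|\mathbf w^{k+1}-\mathbf w^k\|^2\le\frac{f(\mathbf w^1)-\mathbb Ef(\mathbf w^{K+1})}{K\eta^2\Delta} \tag{2}$$

whenever

$$\Delta:=\frac1{2\eta}-L_F-\left(\frac1{2m^2q}+\frac1{2(p-s)}\right)\frac{L_f^2}{L_F}\tau^2>0.$$

Here $L_F$ and $L_f$ are smoothness constants.

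The work in such a theorem lies in controlling stale gradients. Existing proofs bound their cost at each iteration and then pay for it with the progress of earlier iterations. We instead ask how much error one update can cause in total. The workers that miss an update see disjoint pieces of the resulting change in the gradient, so together they are charged for it only once.

Our contributions are the following.

- We prove (2) for $m=1$ and $\tau\ge q$ without any probability. The bound holds for every schedule and every order of features.
- We prove (2) for every $\tau$ in the random model of [12], with a two-line estimate of the error. This covers $m=1$, and every $m>1$ for which the descent inequality used in [12] holds.
- We give counterexamples to the printed statement for every $m>1$, and two corrections.

The bound for OS [12, Theorem 1] comes out along the way. The quality of the limit point [12, Theorem 3] is a separate question that we do not treat.

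### Notations and Definitions

- $\mathbf w^k$ is the coefficient vector just before the $k$-th update. The starting point $\mathbf w^1$ is fixed.
- $\mathbf d^k:=\mathbf w^{k+1}-\mathbf w^k$, with $\mathbf d^k:=\mathbf 0$ for $k\le0$.
- $\hat{\mathbf w}^k$ is the point at which the $k$-th update evaluates the gradient.
- $S_k$ is the set of features retained by the updating worker, $j_k$ is its new candidate, and $B_k:=S_k\cup\{j_k\}$ is its *block*.
- $D_k$ is the diagonal matrix with entries $1/m$ on $S_k$, $1$ at $j_k$, and $0$ elsewhere.
- $\theta:=\frac1{m^2q}+\frac1{p-s}$ and $\gamma:=\sqrt\theta\,\tau L_f$. Thus $\Delta=\frac1{2\eta}-L_F-\frac{\gamma^2}{2L_F}$.

## 2. RELATED WORK

We review the closest proofs and then identify the ideas that we borrow.

### 2.1 Hard Thresholding

Descent for hard thresholding is usually proved by comparing the projected point with the current one [1]. This is the first step in [12], and it is also ours. Matching a scaled gradient step with a projection in the corresponding metric is standard too (see, e.g., [8]). One of our corrections uses it.

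### 2.2 Asynchronous Parallel Optimization

The proof in [12] uses a random model of the kind studied by Liu and Wright [9]. It splits the error between retained and incoming features, applies Young's inequality with two parameters, bounds both parts in expectation, and regroups the delayed terms. Davis [3] and Traoré, Salzo and Villa [11] treat random fixed blocks by a Lyapunov function with $\tau$ weighted history terms. The constant in our Theorem 2(b) has the same form as that of Davis.

Sun, Hannah and Yin [10] explain why independence between blocks and delays fails in real systems. Their analysis and that of Zhou et al. [13] avoid it, but their delay penalty is at least of order $\tau L_f$. This does not give the factor $1/q$ in $\Delta$. The deterministic result of Davis [3] is closest to our Theorem 2(a). Its penalty is $\sqrt{\rho\tau}\,L_f$, where $\rho$ bounds how often one block is updated in a delay window. We use disjointness among the workers that miss an update, which makes $\rho$ unnecessary.

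### 2.3 Origins of the Technique

Bounding the effect of a delay in a norm on whole trajectories is the small-gain method of control theory [4, 6]. Hong et al. [5, Lemma 6.2] telescope successive gradient differences for cyclic block methods. Koloskova, Stich and Jaggi [7] exploit the number of concurrent workers in asynchronous SGD and obtain a dependence $\sqrt{q\tau}$. Cheung and Cole [2] analyze coordinates owned by single processors through a potential function. Our proof of Theorem 2(a) combines telescoping with a concurrency count, and disjointness removes the factor $q$. We have not seen this combination before.

## 3. ALGORITHM

We restate the two algorithms of [12] as a single update rule.

### 3.1 Online Substitution Algorithm

At iteration $k$ a candidate $j_k$ arrives from the pool of features that are not retained. In particular $w^k_{j_k}=0$. The algorithm forms

$$\mathbf z^k=\mathbf w^k-\eta D_k\nabla f(\hat{\mathbf w}^k). \tag{3}$$

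If $|B_k|\le s/q$, the whole block is retained and $\mathbf w^{k+1}=\mathbf z^k$. Otherwise a feature $i\in B_k$ with the smallest $|z_i^k|$ is discarded, and $\mathbf w^{k+1}$ is $\mathbf z^k$ with that entry set to zero. OS is the case $q=1$ and $\hat{\mathbf w}^k=\mathbf w^k$.

### 3.2 Asynchronous Online Substitution Algorithm

In Asy-OS a central machine stores $X\mathbf w$ and serves reads and pushes one at a time. Each worker repeatedly takes a candidate, reads the central state, applies the rule above to its block, and pushes the change. Iterations are numbered in the order of their pushes.

As in [12], the workers own disjoint pieces of $\mathbf w$. We take this to mean that a worker holds its block exclusively from the moment it takes the candidate until its push is applied.

## 4. THEORETICAL ANALYSIS

This section states the results, and Appendix A proves them.

**Assumption 1. (Lipschitz gradient.)** *There are constants $L_F,L_f>0$ such that, for every $k$ and every $\mathbf v$ supported on $B_k$,*

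$$f(\mathbf w^k+\mathbf v)\le f(\mathbf w^k)+\langle\nabla f(\mathbf w^k),\mathbf v\rangle+\frac{L_F}2\|\mathbf v\|^2, \tag{4}$$

*and $\|\nabla f(\mathbf u)-\nabla f(\mathbf v)\|\le L_f\|\mathbf u-\mathbf v\|$ for all $\mathbf u,\mathbf v\in\mathbb R^p$.*

This is Assumption 1 of [12]. There (4) is written for the function $F(\mathbf t,r)=f(\mathbf w^k+\mathbf v)$, where $\mathbf v_{S_k}=\mathbf t/m$ and $v_{j_k}=r$. The proofs in [12] then use the inequality

$$f(\mathbf w^{k+1})\le f(\mathbf w^k)+\langle D_k\nabla f(\mathbf w^k),\mathbf d^k\rangle+\frac{L_F}2\|\mathbf d^k\|^2. \tag{5}$$

For $m=1$, (5) is just (4) with $\mathbf v=\mathbf d^k$. For $m>1$ it does not follow. The derivation in [12, Appendix A.1] identifies $f(\mathbf w^{k+1})$ with $F(\mathbf t,r)$ at $\mathbf t=\mathbf d^k_{S_k}$, whereas the definition of $F$ requires $\mathbf t=m\,\mathbf d^k_{S_k}$.

### 4.1 Convergence of the OS Algorithm

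**Theorem 1.** *Let Assumption 1 hold. Suppose that $m=1$ or, more generally, that (5) holds at every iteration. If $\eta<1/L_F$, then OS satisfies*

$$\frac1{K\eta^2}\sum_{k=1}^K\|\mathbf d^k\|^2\le\frac{2\left(f(\mathbf w^1)-f(\mathbf w^{K+1})\right)}{K(1-\eta L_F)\eta}. \tag{6}$$

### 4.2 Convergence of the Asy-OS Algorithm

Staleness is described in two ways in [12], and we cover both. The first is the stated assumption on the protocol.

**Assumption 2. (Bounded staleness.)** *In the protocol of Section 3.2, at most $\tau$ pushes occur between a worker's read and its own push. Hence $\hat{\mathbf w}^k=\mathbf w^{r_k}$ with $k-\tau\le r_k\le k$.*

The second is the random model behind the expectations in [12, Appendix A.2]. Its sampling condition is used there implicitly, in the estimate of $\mathbb E(T_2)$.

**Assumption 3. (Random model.)** *The iterates follow the rule of Section 3.1 with $\hat{\mathbf w}^k=\mathbf w^k-\sum_{l\in J_k}\mathbf d^l$ for some $J_k\subseteq\{k-\tau,\dots,k-1\}$. Given $\mathbf w^k$, $\hat{\mathbf w}^k$ and the retained sets, the updating worker is uniform among the $q$ workers, and $j_k$ is uniform among the features that no worker retains.*

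**Theorem 2.** *Let Assumption 1 hold. Suppose that $m=1$ or, more generally, that (5) holds at every iteration. Then*

$$\left(\frac1{2\eta}-\frac{L_F}2-\kappa\right)\sum_{k=1}^K\mathbb E\|\mathbf d^k\|^2\le f(\mathbf w^1)-\mathbb Ef(\mathbf w^{K+1}) \tag{7}$$

*in each of the following cases:*

*(a) under Assumption 2, with $\kappa=\sqrt\tau\,L_f$, for every run and without the expectations;*

*(b) under Assumption 3, with $\kappa=\gamma$.*

*Consequently, if $\Delta>0$, then (2) holds in case (b) for every $\tau$, and in case (a) when $m=1$ and $\tau\ge q$.*

Case (b) is the theorem of [12], with $\Delta$ increased by $(\gamma-L_F)^2/(2L_F)$. Case (a) needs no randomness and permits step lengths of order $1/\sqrt\tau$.

The condition $\tau\ge q$ is natural. Suppose that every iteration, including its own push, spans at most $\tau$ central updates, and that workers restart at once. Then each worker pushes during any $\tau$ consecutive updates, which forces $\tau\ge q$. The simulations in [12] use $\tau=q$.

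### 4.3 The Damping Parameter

For $m>1$, condition (5) cannot simply be dropped. To state what holds without it, put

$$c_m:=\tfrac12\left(m+1-\sqrt{(m-1)^2+m^2}\right).$$

Then $c_1=1/2$, and $c_m>0$ for $1\le m<4$.

**Theorem 3.** *(a) For every $m>1$ there is an instance with $\mathbf w^1=\mathbf 0$, $f$ bounded below and $\Delta>0$ that satisfies Assumptions 1–3 and violates both (2) and (6).*

*(b) For every $m\ge1$, both cases of (7) hold without (5) if $1/(2\eta)$ is replaced by $c_m/\eta$ and $\theta$ is replaced by $1/q+1/(p-s)$.*

*(c) Change the algorithm so that it discards the feature $i\in B_k$ with the smallest $(z^k_i)^2/(D_k)_{ii}$. Then (b) holds with $1/2$ in place of $c_m$.*

The rule in (c) agrees with the original rule at $m=1$, and it extends the guarantees for $m=1$ to every $m$.

## 5. CONCLUSIONS

The convergence bound for Asy-OS follows from one descent inequality and one bound on the total staleness error. The latter comes from disjointness of the workers' blocks or, in the random model, from the triangle inequality. The published statement holds in general exactly when $m=1$. For larger $m$ one must add condition (5), change the constants, or reweight the substitution test as in Theorem 3.

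## 6. REFERENCES

[1] T. Blumensath and M. E. Davies. Iterative thresholding for sparse approximations. *Journal of Fourier Analysis and Applications*, 14:629–654, 2008.

[2] Y. K. Cheung and R. Cole. Amortized analysis on asynchronous gradient descent. arXiv:1412.0159, 2014.

[3] D. Davis. The asynchronous PALM algorithm for nonsmooth nonconvex problems. arXiv:1604.00526, 2016.

[4] E. Fridman and U. Shaked. Input–output approach to stability and $L_2$-gain analysis of systems with time-varying delays. *Systems & Control Letters*, 55:1041–1053, 2006.

[5] M. Hong, X. Wang, M. Razaviyayn, and Z.-Q. Luo. Iteration complexity analysis of block coordinate descent methods. arXiv:1310.6957, 2013.

[6] C.-Y. Kao and B. Lincoln. Simple stability criteria for systems with time-varying delays. *Automatica*, 40(8):1429–1434, 2004.

[7] A. Koloskova, S. U. Stich, and M. Jaggi. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. arXiv:2206.08307, 2022.

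[8] P. Latafat, A. Themelis, and P. Patrinos. Block-coordinate and incremental aggregated proximal gradient methods for nonsmooth nonconvex problems. arXiv:1906.10053, 2019.

[9] J. Liu and S. J. Wright. Asynchronous stochastic coordinate descent: Parallelism and convergence properties. *SIAM Journal on Optimization*, 25(1):351–376, 2015.

[10] T. Sun, R. Hannah, and W. Yin. Asynchronous coordinate descent under more realistic assumptions. arXiv:1705.08494, 2017.

[11] C. Traoré, S. Salzo, and S. Villa. Convergence of an asynchronous block-coordinate forward-backward algorithm for convex composite optimization. arXiv:2201.05498, 2022.

[12] H. Yang, R. Fujimaki, Y. Kusumura, and J. Liu. Online feature selection: A limited-memory substitution algorithm and its asynchronous parallel variation. In *KDD*, pages 1945–1954, 2016.

[13] Y. Zhou, Y. Yu, W. Dai, Y. Liang, and E. P. Xing. Distributed proximal gradient algorithm for partially asynchronous computer clusters. arXiv:1704.03540, 2017.

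## APPENDIX

## A. PROOFS

### A.1 Proof of Theorem 1

We derive one inequality for both algorithms. The discarded entry, if there is one, is no larger in magnitude than the candidate's entry, and $w^k_{j_k}=0$. Therefore $\|\mathbf w^{k+1}-\mathbf z^k\|\le|z^k_{j_k}|\le\|\mathbf w^k-\mathbf z^k\|$. Squaring and inserting (3) gives

$$\langle D_k\nabla f(\hat{\mathbf w}^k),\mathbf d^k\rangle\le-\frac1{2\eta}\|\mathbf d^k\|^2. \tag{8}$$

Let $\mathbf e^k:=D_k\left(\nabla f(\mathbf w^k)-\nabla f(\hat{\mathbf w}^k)\right)$ be the staleness error. Adding (5) and (8) yields

$$\left(\frac1{2\eta}-\frac{L_F}2\right)\|\mathbf d^k\|^2\le f(\mathbf w^k)-f(\mathbf w^{k+1})+\langle\mathbf e^k,\mathbf d^k\rangle. \tag{9}$$

For OS we have $\mathbf e^k=\mathbf 0$, and summing over $k$ gives (6). ∎

### A.2 Proof of Theorem 2

For a sequence $\mathbf x=(\mathbf x^k)$, define the norm $\|\mathbf x\|_K:=\big(\sum_{k=1}^K\mathbb E\|\mathbf x^k\|^2\big)^{1/2}$. All expectations are finite, because there are only finitely many trajectories of length $K$. In case (a) we fix one run and omit $\mathbb E$.

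Sum (9) over $k$. By Cauchy–Schwarz, the error terms contribute at most $\|\mathbf e\|_K\|\mathbf d\|_K$. So (7) follows once we show that $\|\mathbf e\|_K\le\kappa\|\mathbf d\|_K$.

**Case (a).** Put $\mathbf h^l:=\nabla f(\mathbf w^{l+1})-\nabla f(\mathbf w^l)$. Then $\mathbf e^k=\sum_{l=r_k}^{k-1}D_k\mathbf h^l$, a sum of at most $\tau$ terms. For fixed $l$, the iterations $k$ with $r_k\le l<k$ are all in progress at the $l$-th push, so their blocks are pairwise disjoint. By Cauchy–Schwarz and Pythagoras,

$$\|\mathbf e\|_K^2\le\tau\sum_{l<K}\ \sum_{k:\,r_k\le l<k}\|D_k\mathbf h^l\|^2\le\tau\sum_{l<K}\|\mathbf h^l\|^2\le\tau L_f^2\|\mathbf d\|_K^2.$$

**Case (b).** Under the conditioning of Assumption 3, a diagonal entry of $D_k^2$ has mean $1/(m^2q)$ at a retained feature and at most $1/(p-s)$ elsewhere. Both are at most $\theta$. Hence

$$\|\mathbf e\|_K\le\sqrt\theta\,L_f\|\mathbf w-\hat{\mathbf w}\|_K\le\sqrt\theta\,L_f\,\tau\|\mathbf d\|_K.$$

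The last step is the triangle inequality: $\|\mathbf w^k-\hat{\mathbf w}^k\|\le\sum_{i=1}^\tau\|\mathbf d^{k-i}\|$, and each shifted sequence $(\mathbf d^{k-i})_k$ has norm at most $\|\mathbf d\|_K$.

This proves (7). Since $\gamma\le L_F/2+\gamma^2/(2L_F)$, the coefficient in (7) is at least $\Delta$ whenever $\kappa\le\gamma$, and then (2) follows. In case (b), $\kappa=\gamma$. In case (a) with $m=1$ and $\tau\ge q$, we have $\tau\le\tau^2/q\le\theta\tau^2$, so $\kappa\le\gamma$. ∎

### A.3 Proof of Theorem 3

Theorems 1 and 2 do not depend on this subsection.

**Part (a).** Take $p=2$, $s=q=1$ and $\tau=0$. Start from $\mathbf w^1=\mathbf 0$ with nothing retained. The first candidate is uniform on $\{1,2\}$, and later candidates are forced. Assumptions 2 and 3 hold. It suffices to violate (2), because (6) for every run would imply (2).

We first show the failure for an ordinary least squares loss. Let

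$$f(\mathbf w)=\tfrac12\left[(w_1-w_2)^2+(w_1-1)^2+(w_2-1)^2\right],\qquad m=40,\qquad\eta=1/40.$$

Then $L_F=L_f=3$ and $\Delta=17$. By symmetry, assume that feature 1 arrives first. With $x=\eta+\eta^2$,

$$\mathbf w^2=(\eta,0),\qquad\mathbf z^2=(x-2\eta^3,\,x),\qquad\mathbf w^3=(0,x).$$

So (2) fails at $K=2$:

$$f(\mathbf w^1)-f(\mathbf w^3)=x-x^2<\eta<3\eta^2\Delta<\Delta\left(\|\mathbf d^1\|^2+\|\mathbf d^2\|^2\right).$$

Now fix any $m>1$ and take $\eta=1$. For a large integer $N$, put

$$\delta=\frac m{m+N},\qquad c=m+\delta,\qquad\varepsilon=(m-1)\delta.$$

Let $\phi(x)$ equal $0$ for $x\le-\varepsilon$, equal $(x+\varepsilon)^2/(2\varepsilon)$ on $[-\varepsilon,0]$, and equal $x+\varepsilon/2$ for $x\ge0$. Define

$$f(\mathbf w)=-\delta w_1-\phi\big(m(m-1)(w_1-1)+cw_2\big).$$

This function is concave and has a Lipschitz gradient. Assumption 1 therefore holds with $L_F=\delta$, and $\Delta=\frac12-\delta>0$. At every point $(x,0)$ with $x\le1-\delta/m$, the gradient is $(-\delta,0)$. Take $K=N+2$.

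- If feature 1 arrives first, it enters with weight $\delta$ and gains $\delta/m$ per iteration until $\mathbf w^K=(1,0)$. Then $\mathbf z^K=(m+\delta/m,\,c)$, so feature 1 is discarded and $\mathbf w^{K+1}=(0,c)$.
- If feature 2 arrives first, it enters with weight $0$ and is discarded at the next iteration. The run is one step behind the previous one, so $\mathbf w^{K+1}=(1,0)$.

Thus $\mathbb E\|\mathbf d^K\|^2\ge(1+m^2)/2$. We have $f(\mathbf 0)=0$, while $f(1,0)\to0$ and $f(0,c)\to-m$ as $N\to\infty$. If (2) held for all large $N$, the limit would give $(1+m^2)/4\le m/2$. This says $(m-1)^2\le0$, a contradiction.

To make $f$ bounded below, add $\frac\delta2\operatorname{dist}(\mathbf w,C)^2$, where $C$ is a closed ball containing all the iterates above. This term has a $\delta$-Lipschitz gradient, so Assumption 1 still holds with $L_F=\delta$. Neither run changes.

**Parts (b) and (c).** Write $\mathbf g=\nabla f(\hat{\mathbf w}^k)$ and drop the index $k$. It suffices to prove

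$$-\eta\langle\mathbf g,\mathbf d\rangle\ge a\|\mathbf d\|^2, \tag{10}$$

with $a=c_m$ for (b) and $a=1/2$ for (c). Indeed, (4) and (10) give (9) with $a/\eta$ in place of $1/(2\eta)$, and with the coordinate projection onto $B_k$ in place of $D_k$ in $\mathbf e^k$. The estimates of Appendix A.2 then apply exactly as for $m=1$.

For (b), a surviving coordinate $i\in B$ contributes $-\eta g_id_i=d_i^2/D_{ii}\ge d_i^2$. A discarded candidate has $d_j=0$. If a retained feature $i$ is discarded, then

$$d_i=-w_i,\qquad-\eta g_i=m(z_i+d_i),\qquad|z_i|\le|z_j|=|d_j|.$$

So coordinates $i$ and $j$ together contribute at least

$$md_i^2-m|d_i||d_j|+d_j^2\ge c_m(d_i^2+d_j^2),$$

because $c_m$ is the smaller eigenvalue of $\begin{pmatrix}m&-m/2\\-m/2&1\end{pmatrix}$. As $c_m\le1$, (10) follows.

For (c), let $\|\mathbf x\|_*^2:=\sum_{i\in B}x_i^2/D_{ii}$. The modified rule gives

$$\|\mathbf d+\eta D\mathbf g\|_*\le|z_j|\le\|\eta D\mathbf g\|_*.$$

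Squaring yields $-2\eta\langle\mathbf g,\mathbf d\rangle\ge\|\mathbf d\|_*^2\ge\|\mathbf d\|^2$, which is (10) with $a=1/2$. ∎
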